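\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\SN}{\mathcal{G}_{\mathtt{SN}}}
\newcommand{\Nb}{\mathtt{Nb}}
\newcommand{\Gu}{\mathtt{Gu}}
\newcommand{\gu}{\mathtt{gu}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{example}{Example}

\title{A Short Proof of the Tree Characterization of\\
Stable Delegations in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may vote, abstain, or hand her ballot to a
neighbor in a social network, who may pass it on. Escoffier, Gilbert and
Pass-Lanneau studied the game in which each voter ranks the people who could
end up casting her ballot. They proved that a connected network has a pure
equilibrium for every preference profile iff it is a tree. We give a simpler,
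self-contained proof of both directions. On a tree, one upward and one
downward sweep produce an equilibrium, because no move of the second sweep
affects anyone but the mover. On a network with a cycle, three voters yield a
parity contradiction.

We also give short reductions for their three hardness results on the
existence of an equilibrium, and strengthen two of them. The problem is
NP-complete on complete networks and on networks of maximum degree 3, and it
is W[1]-hard w.r.t.\ the vertex cover number, hence w.r.t.\ the treewidth.
\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets ballots travel through a Social Network (SN)
by successive delegations. The person who finally casts a ballot is called the
\emph{guru} of its owner. A voter controls only the first step of this
journey, so she may dislike her guru and wish to delegate differently. By
doing so, she also changes the guru of everyone whose ballot passes through
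her, and these voters may react in turn. This side effect is the obstacle to
reaching an \emph{equilibrium}, i.e., a state in which nobody wishes to move.

\paragraph{Aim of this paper.}
Escoffier, Gilbert and Pass-Lanneau \cite[Theorems 4 and 5]{EGP19} determined
the networks on which this obstacle can always be overcome. We regard their
characterization as the main theorem of their paper, and our aim is to prove
it more simply.

\medskip
\noindent\textbf{Main Theorem.} \emph{An SN admits an equilibrium for every
preference profile iff it has no cycle. In particular, a connected SN has this
property iff it is a tree.}
\medskip

\noindent The statement in \cite{EGP19} speaks only of trees and leaves
connectivity implicit (two isolated voters always have an equilibrium).

\paragraph{Our results.}
For existence, we order the moves so that the side effect never occurs:
\emph{a voter changes her delegation only when nobody delegates to her}. All
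voters follow the same rule, and the instance is never modified. For the
converse, we take an arbitrary cycle and prescribe only the first two choices
of three voters and the first choice of the others. Neither proof uses a lemma
or an outside result. In a separate section, we derive the three hardness
theorems of \cite{EGP19}, two of them in a stronger form, from two short
reductions.

\section{Related Work}

\textit{When are delegations stable?}
Bloembergen, Grossi and Lackner \cite{BGL19} studied delegation games in which
voters seek an accurate vote. The model with arbitrary preferences over gurus
comes from \cite{EGP19}. On complete networks, equilibria exist under several
restrictions on the preferences, such as single-peakedness \cite{EGP20}.

\medskip
\textit{Why do trees help?}
Demange \cite{Dem04} proved that cooperative games on trees have core stable
outcomes. Her algorithm computes guarantee levels from the leaves up, by
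optimizing over connected coalitions, and then forms groups from the root
down; see \cite{IBPE17} for its use in group activity selection. Igarashi and
Elkind \cite{IE16} showed that forests are exactly the graphs on which every
hedonic game has an individually stable partition. Their algorithm also climbs
the tree and runs a recruitment loop at each vertex. The existence half of the
Main Theorem can be deduced from Demange's theorem, by letting coalitions
choose gurus and breaking ties in favor of larger coalitions as in
\cite[Theorem 7]{IE16}, but this only moves the work into that theorem. We use
none of these results. However, the up-then-down schedule is borrowed from
this line of work, and our upward sweep is ordinary backward induction.

\medskip
\textit{How was the characterization proved?}
The closest work is the proof in \cite{EGP19}, the only earlier one that we
know of. It establishes existence by deleting a leaf and distinguishing three
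cases, according to whether the leaf would rather abstain than vote and
whether her parent accepts her as a guru. The last case rewrites the
preferences of all voters and splits again when the leaf is put back. Our
sweeps play the role of these deletions and reinsertions, with one observation
in place of the cases and the rewriting. For the converse, \cite{EGP19} takes
a chordless cycle, gives its voters rotated rankings of the cycle, and
determines their delegations by a recurrence. We instead keep the three-voter
example of \cite[Example 2]{EGP19} and use the rest of the cycle as a relay.

\section{Notations and Settings}

\subsection{Notations and Nash-stable delegation functions}

We use the model of \cite{EGP19}. The SN is a simple undirected graph $\SN$ on
the set of voters $\N=\{1,\dots,n\}$, and $\Nb(i)$ is the neighborhood of $i$.
A \emph{delegation function} $d$ assigns one move to each voter $i$: she
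\emph{votes} ($d(i)=i$), \emph{abstains} ($d(i)=0$), or \emph{delegates} to a
neighbor ($d(i)\in\Nb(i)$). We write $\Gu(d)$ for the set of those who vote.

If the chain of delegations starting at $i$ ends at some $j\in\Gu(d)$, the
\emph{guru} of $i$ is $\gu(i,d)=j$. If it ends in an abstention or runs into a
circuit, then $\gu(i,d)=0$. Thus $\gu(i,d)=i$ iff $i$ votes, and a voter who
delegates has the same guru as her delegate.

A \emph{preference profile} gives each voter $i$ a linear order $\succ_i$ on
$\N\cup\{0\}$. We write $x\succeq_i y$ if $x\succ_i y$ or $x=y$. When we list
only the beginning of an order, the other elements follow arbitrarily. The
function $d$ is \emph{Nash-stable}, or an \emph{equilibrium}, if for every
voter $i$,
\begin{equation}\label{eq:stable}
\gu(i,d)\succeq_i x \qquad\text{for all }
x\in\{0,i\}\cup\{\gu(j,d) : j\in\Nb(i)\}.
\end{equation}

\subsection{Existence problem investigated}

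The hardness results concern the following problem. It belongs to NP, since
\eqref{eq:stable} can be tested in polynomial time.

\medskip
\noindent\fbox{\parbox{0.96\columnwidth}{
\textbf{EX}\\
\emph{INSTANCE:} An SN, together with the orders of its voters.\\
\emph{QUESTION:} Is some delegation function Nash-stable?}}

\subsection{Summary of results and outline of the paper}

Section~\ref{sec:trees} contains the whole proof of the Main Theorem, and
Section~\ref{sec:hard} deals with \textbf{EX}. Table~\ref{tab} matches our
statements with those of \cite{EGP19}. The optimization and convergence
results of that paper are not revisited.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Statement & Here & In \cite{EGP19}\\
\hline
No cycle: every profile has an equilibrium & Thm.~\ref{th:forest} & Thm.~4\\
A cycle: some profile has none & Thm.~\ref{th:cycle} & Thm.~5\\
\hline
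\textbf{EX} is NP-complete on complete SNs & Thm.~\ref{th:np} & Thm.~1\\
\textbf{EX} is NP-complete for degree $\le 3$ & Thm.~\ref{th:np}
  & Thm.~2 (degree $\le 5$)\\
\textbf{EX} is W[1]-hard w.r.t.\ vertex cover & Thm.~\ref{th:w1}
  & Thm.~3 (treewidth)\\
\hline
\end{tabular}
\caption{Results proved in this paper and their counterparts.}\label{tab}
\end{table}

\section{Equilibria and Trees}\label{sec:trees}

\subsection{Social networks without cycles}

\begin{theorem}\label{th:forest}
On an SN without cycles, every preference profile has an equilibrium.
\end{theorem}

\begin{proof}
Root each component, and let $p(i)$ denote the parent of $i$.

\emph{Upward sweep.} Taking children before parents, let each voter choose her
best move among voting, abstaining and delegating to a child. All delegations
point downwards, so the resulting gurus $b(i)$ satisfy
\begin{equation}\label{eq:up}
b(i)=\max\nolimits_{\succ_i}
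\bigl(\{0,i\}\cup\{b(c) : c\text{ is a child of }i\}\bigr).
\end{equation}

\emph{Downward sweep.} Taking parents before children, let each non-root voter
switch to delegating to her parent if she strictly prefers her parent's
current guru to her own.

When a voter switches, nobody delegates to her: her children have not yet had
their turn to switch, and her parent has a different guru. Hence she obtains
her parent's guru, and no other voter's guru changes. The final gurus $g(i)$
are therefore $g(i)=b(i)$ at a root, and elsewhere
\begin{equation}\label{eq:down}
g(i)=\max\nolimits_{\succ_i}\{b(i),\,g(p(i))\}.
\end{equation}

By \eqref{eq:up} and \eqref{eq:down}, voter $i$ likes $g(i)$ at least as much
as $0$, as $i$, as her parent's guru, and as $b(c)$ for each child $c$. By
\eqref{eq:down}, the guru of a child $c$ is either $b(c)$ or $g(i)$. This
proves \eqref{eq:stable}.
\end{proof}

\begin{example}
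Consider the path $1,2,3,4,5$ with the following orders, on which best
responses can loop forever \cite[Section 6.2]{EGP19}:
\[
5\succ_1 1,\quad 5\succ_2 1\succ_2 2,\quad 4\succ_3 2\succ_3 3,\quad
1\succ_4 5\succ_4 4,\quad 1\succ_5 5.
\]
With root $1$, the upward sweep gives $b=(1,2,3,5,5)$. Only voter $2$ switches
on the way down, and the gurus at equilibrium are $g=(1,1,3,5,5)$.
\end{example}

\noindent\textit{Consequence.} The sweeps make one preference comparison per
voter and two per edge. On an SN without cycles, they thus find an equilibrium
with at most $3n-2$ comparisons.

\subsection{Social networks with a cycle}

The next theorem completes the proof of the Main Theorem.

\begin{theorem}\label{th:cycle}
On an SN with a cycle, some preference profile has no equilibrium.
\end{theorem}

\begin{proof}
Number the voters so that $(1,2,\dots,k)$ is a cycle, possibly with chords,
where $k\ge3$. Let the orders of voters $1,2,3$ begin with
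\[
2\succ_1 1,\qquad 3\succ_2 2,\qquad 1\succ_3 3,
\]
and let everyone else rank $1$ first. Suppose that there is an equilibrium.

By \eqref{eq:stable}, a voter gets her first choice whenever it is the guru of
a neighbor. So if $2$ votes then $1$ does not, and if $3$ votes then $2$ does
not. If $1$ votes, then she is the guru of $k,k-1,\dots,3$ in turn, so $3$
does not vote. On the other hand, each of $1,2,3$ votes when her first choice
does not, as voting is her second choice.

Hence exactly one member votes in each of the pairs $\{1,2\}$, $\{2,3\}$ and
$\{3,1\}$. Summing over the pairs counts each of these voters twice and gives
$3$, a contradiction.
\end{proof}

\section{Existence of Equilibria: Hardness Results}\label{sec:hard}

Both reductions below build equilibria in the same way. Since $\gu(j,d)$
always lies in $\Gu(d)\cup\{0\}$, condition \eqref{eq:stable} gives the
following.

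\begin{obs}\label{obs}
If the guru of each voter $i$ is her favorite in $\Gu(d)\cup\{0,i\}$, then $d$
is an equilibrium.
\end{obs}

\subsection{Complete and bounded degree social networks}

A \emph{kernel} of a loopless digraph $D=(V,A)$ is a set $K\subseteq V$ such
that no arc has both ends in $K$ and every vertex outside $K$ has an
out-neighbor in $K$. Deciding whether $D$ has a kernel is NP-complete
\cite{Chv73}. The link between kernels and equilibria of complete SNs is due
to \cite[Proposition 1]{EGP19}. We prove a version in which a vertex is played
by a connected group of identical voters, so that bounded degree needs no
separate gadget.

\begin{proposition}\label{prop}
Let $D=(V,A)$ be a loopless digraph. Suppose that the voters are partitioned
into connected sets $B_v$, $v\in V$, with $v\in B_v$, and that an edge of
$\SN$ joins $B_u$ to $B_v$ whenever $(u,v)\in A$. Give all voters of $B_v$
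the same order, which lists the out-neighbors of $v$ first, then $v$. Then an
equilibrium exists iff $D$ has a kernel.
\end{proposition}

\begin{proof}
Let $d$ be an equilibrium and $K=V\cap\Gu(d)$. Two adjacent voters with the
same order have the same guru, since each weakly prefers her own to the
other's. Hence all voters of $B_v$ have the same guru $g_v$, and
$g_v\succeq_v v$. If $v\notin K$, then $g_v\ne v$, so $g_v$ is an out-neighbor
of $v$ in $K$. If $(u,v)\in A$ and $v\in K$, then an edge between $B_u$ and
$B_v$ gives $g_u\succeq_u v\succ_u u$, so $u\notin K$. Thus $K$ is a kernel.

Conversely, let $K$ be a kernel, and let $g_v$ be the favorite of $v$ in $K$.
This is $v$ if $v\in K$, and an out-neighbor of $v$ otherwise. For each
$w\in K$, the union of the sets $B_v$ with $g_v=w$ is therefore connected and
contains $w$. Let $w$ vote, and let the rest of this union delegate towards
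$w$ along a spanning tree. Each voter $i\in B_v$ gets her favorite $g_v$ in
$K$, and $g_v\succeq_i v$, while $v\succeq_i i$ and $v\succ_i0$.
Observation~\ref{obs} applies.
\end{proof}

\begin{theorem}\label{th:np}
\textbf{EX} is NP-complete on complete SNs, and also on SNs of maximum degree
at most $3$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop}. For the first claim, take $B_v=\{v\}$ in the
complete graph on $V$. For the second, let $B_v$ be a path on voters $t_{vu}$,
$u\in V$, with $t_{vv}=v$, and join $t_{vu}$ to $t_{uv}$ for all $u\neq v$.
\end{proof}

\subsection{Social networks with a small vertex cover}

In \textsc{Multicolored Independent Set}, the vertices of a graph $H$ are
partitioned into nonempty classes $V_1,\dots,V_k$, and we seek an independent
set with one vertex in each class. This is \textsc{Multicolored Clique} in the
complement graph, and so it is W[1]-hard w.r.t.\ $k$ \cite{FHRV09}. Edges
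inside a class do not affect the answer, so we assume that each class is a
clique. As in \cite{EGP19}, we enforce constraints by triangles that are
unstable on their own.

\begin{theorem}\label{th:w1}
\textbf{EX} is W[1]-hard w.r.t.\ the vertex cover number of the SN, and
w.r.t.\ its treewidth.
\end{theorem}

\begin{proof}
The voters are the vertices of $H$ and three new voters $x_j,y_j,z_j$ for each
class $V_j$. The SN consists of the triangles $x_jy_jz_j$ and of all edges
between $\{x_1,\dots,x_k\}$ and $V(H)$. The $2k$ voters $x_j,y_j$ cover all
edges, so both parameters are at most $2k$. Each $v\in V(H)$ ranks her
neighbors in $H$ first, then herself. The other orders begin as follows, with
$V_j$ ordered arbitrarily:
\[
x_j:\ V_j\succ y_j\succ x_j,\qquad y_j:\ z_j\succ y_j,\qquad
z_j:\ x_j\succ z_j.
\]

Consider an equilibrium, and let $s_j$ be the guru of $x_j$. If
$s_j\notin V_j$, then $s_j\in\{y_j,x_j\}$, and each of $x_j,y_j,z_j$ votes iff
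the next one around the triangle does not. This is the parity contradiction of
Theorem~\ref{th:cycle}. So every $s_j$ lies in $V_j$ and votes. As $s_i$ votes
and is adjacent to $x_j$ in the SN, she does not prefer $s_j$ to herself.
Hence $\{s_1,\dots,s_k\}$ is independent in $H$.

Conversely, let $\{s_1,\dots,s_k\}$ be independent, with $s_j\in V_j$. For
each $j$, let $s_j$ and $z_j$ vote, let $x_j$ delegate to $s_j$, and let $y_j$
delegate to $z_j$. Every other vertex $v$ of $H$ is adjacent in $H$ to the
selected vertex of her class. Her favorite among those who vote is thus some
$s_j\succ_v v$, and we let her delegate to $x_j$. Each $s_j$ prefers herself
to all others who vote, by independence. Lastly, $s_j$ is the only member of
$V_j$ who votes and $x_j$ does not vote, so $x_j$, $y_j$ and $z_j$ also get
their favorites. Observation~\ref{obs} applies.
\end{proof}

\section{Conclusion and Future Works}

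The characterization of Escoffier, Gilbert and Pass-Lanneau comes down to two
facts. Without cycles, voters can be scheduled so that no switch disturbs
anyone else. With a cycle, one relay suffices to reproduce the unstable
triangle. Our sweeps return some equilibrium, with no guarantee on its
quality. A natural next question is whether the dynamic programs of
\cite{EGP19}, which find optimal equilibria on trees, can be simplified as
well.

\end{document}
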